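\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PCSP}{\mathsf{PCSP}}
\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\Pol}{\mathsf{Pol}}
\newcommand{\PTF}{\mathsf{PTF}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\EX}{\mathbb{E}}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\conv}{conv}
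\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Dichotomy for Boolean PCSPs with Positive Polynomial Threshold Polymorphisms of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Michno proved a complexity dichotomy for Boolean Promise Constraint Satisfaction Problems ($\PCSP$s) whose polymorphisms are Polynomial Threshold Functions ($\PTF$s) of bounded degree with non-negative coefficients. We give a short proof in which both sides are governed by the Euclidean norm of the vector of coordinate weights. (1) If this norm can be arbitrarily small, Chebyshev's inequality shows that the linear programming relaxation can be rounded. (2) Otherwise, the shortest weight vector of each polymorphism decodes ordinary Label Cover. The only external results needed are the tractability of linear programming and the hardness of Gap Label Cover. Separately, we shorten the proof of Michno's second result: assuming the Rich 2-to-1 Conjecture, a $\PCSP$ is $\NP$-hard if its polymorphisms are $\PTF$s of bounded degree whose maximum influences are bounded away from zero.
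\end{abstract}

\section{Introduction}

A \emph{Promise Constraint Satisfaction Problem} \cite{AGH17,BG21} asks us to tell instances that satisfy strong constraints from instances that fail even a weakened form of them. Telling $3$-colorable graphs from graphs that are not $100$-colorable is an example. In general, we fix a \emph{template}: two finite relational structures $\A,\B$ of the same finite signature, with a homomorphism $\A\to\B$. On input $\X$, the \emph{decision} problem $\PCSP(\A,\B)$ requires the answer $\mathsf{YES}$ if $\X\to\A$ and $\mathsf{NO}$ if $\X\not\to\B$. The \emph{search} problem asks for a homomorphism $\X\to\B$, given that $\X\to\A$. All our templates are \emph{Boolean}, meaning that both universes are $\{0,1\}$.

\subsection{Polymorphisms and the algebraic approach}

The case $\A=\B$ gives ordinary $\CSP$s. Each of these is tractable or $\NP$-complete, by Schaefer \cite{Sch78} for Boolean universes and by Bulatov \cite{Bul17} and Zhuk \cite{Zhu20} for all finite ones. For Boolean $\PCSP$s, dichotomies are known in several subclasses, usually described through polymorphisms.

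\begin{definition}[Polymorphisms and minors]
A \emph{polymorphism} of $(\A,\B)$ is a homomorphism $f:\A^n\to\B$. That is, if a matrix has $n$ columns, all in a relation $R^\A$, then applying $f$ to each row gives a tuple in $R^\B$. For $\pi:[n]\to[m]$, the \emph{minor} $f^\pi$ is defined by $f^\pi(x)=f(x\circ\pi)$, where $x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$.
\end{definition}

The set $\Pol(\A,\B)$ of all polymorphisms is closed under minors. Sets of functions with this property are called \emph{minions}.

\subsection{Sources of hardness}

An instance of \emph{Label Cover} is a bipartite graph $(U\cup V,E)$ with a map $\pi_e:[n]\to[m]$ on each edge. A labeling $\sigma$ sends $U$ to $[n]$ and $V$ to $[m]$, and it satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

\begin{theorem}[Gap Label Cover \cite{AS98,ALMSS98,Raz98}]\label{thm:lc}
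For every $s\in(0,1)$, it is $\NP$-hard to distinguish Label Cover instances of value $1$ from those of value at most $s$, with $n,m$ bounded by a constant depending only on $s$.
\end{theorem}

An instance is \emph{rich 2-to-1} if $n=2m$ and, for every $u\in U$, a uniformly random edge at $u$ carries a uniformly random $2$-to-$1$ map. The \emph{Rich 2-to-1 Conjecture} \cite{BKM21}, in the form used in \cite{BGS23,Mic25}, says that Theorem~\ref{thm:lc} remains true for such instances. It plays no part in the dichotomy.

The usual way to apply Theorem~\ref{thm:lc} is the \emph{multiple choice condition} \cite{AGH17,BBKO21}: one selects a bounded set $C(f)$ of coordinates in each polymorphism so that $\pi(C(f))$ always meets $C(f^\pi)$. Banakh and Kozik \cite[Observation 3.4]{BK24} showed that this can be impossible even for hard minions of linear threshold functions with non-negative coefficients. Such minions have been handled by the \emph{layered choice condition} of Brandts, Wrochna and \v{Z}ivn\'y \cite{BWZ21}, which asks for only one such intersection in each long chain of minors. We will use probability distributions in place of bounded sets, and then no layers are needed.

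\subsection{Polynomial Threshold Functions}

Let $\PTF_k$ be the class of Boolean functions $x\mapsto\one[Q(x)\ge0]$, where $Q$ is a real multilinear polynomial of degree at most $k$. The dichotomy concerns the following subclass. We write $x^S=\prod_{i\in S}x_i$.

\begin{definition}[Representations and weights \cite{Mic25}]\label{def:rep}
Fix $k\ge1$. A \emph{representation} of $f:\{0,1\}^n\to\{0,1\}$ is a pair $(Q,t)$ with $t\ge0$ and $f(x)=\one[Q(x)\ge t]$ for all $x$, where
\[
Q(x)=\sum_{1\le|S|\le k}\widehat Q(S)\,x^S,\qquad \widehat Q(S)\ge0,\qquad \sum_S\widehat Q(S)=1.
\]
The functions that have a representation form the class $\PTF_k^+$. The \emph{weight vector} $\omega[Q]\in[0,1]^n$ has entries $\omega_i[Q]=\sum_{S\ni i}\widehat Q(S)$.
\end{definition}

Requiring the coefficients to sum to $1$ loses nothing. A non-zero polynomial can be rescaled, and the constant functions are represented by any $Q$ with $t=0$ or $t=2$. In particular, degree $0$, which gives only constants, is covered by the tractable case for $k=1$ below.

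\begin{condition}[Regularity \cite{Mic25}]
A minion $\M\subseteq\PTF_k^+$ is \emph{$k$-regular} if, for every $\varepsilon>0$, some function in $\M$ has a representation $(Q,t)$ with $\max_i\omega_i[Q]<\varepsilon$.
\end{condition}

We write $\mu_p$ for the distribution of independent bits with mean $p$, and $\Pr_p$ for probability under $\mu_p$. The \emph{influence} of coordinate $i$ on a Boolean function $f$ is
\[
\Inf_i^{(p)}[f]=p(1-p)\Pr\nolimits_p[f(x)\ne f(x\oplus i)],
\]
where $x\oplus i$ is $x$ with bit $i$ flipped. The \emph{total influence} is $\I^{(p)}[f]=\sum_i\Inf_i^{(p)}[f]$.

\subsection{Our contribution}

Our main contribution is a new proof of Michno's dichotomy, with the same boundary between the two cases.

\begin{theorem}[Theorem 1.20 in \cite{Mic25}, extended version]\label{thm:main}
Suppose that $k\ge1$ and $(\A,\B)$ is a Boolean template with $\Pol(\A,\B)\subseteq\PTF_k^+$.
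\begin{enumerate}
\item[(1)] If $\Pol(\A,\B)$ is $k$-regular, then $\PCSP(\A,\B)$ is solvable in polynomial time.
\item[(2)] Otherwise, the decision version of $\PCSP(\A,\B)$ is $\NP$-complete.
\end{enumerate}
\end{theorem}

Part (1) is stated in \cite{Mic25} for the decision version. Our proof also covers search.

The only earlier proof that we know is the original one. For tractability, it applies McDiarmid's inequality to find a minor with nearly symmetric coefficients, and bounds the Shapley values of that minor by a counting argument. It then obtains threshold minors from a lemma of Brakensiek, Guruswami and Sandeep \cite{BGS23}, which rests on Kalai's sharp threshold theorem \cite{Kal04}, and finishes with the BLP+Affine theorem \cite{BGWZ20}. We replace this chain by the inequality $\Var Q\le\|\omega[Q]\|_2^2$ and a direct rounding of the linear program.

For hardness, the obstacle is that a function has many representations, with different heavy coordinates. The original proof iteratively builds a bounded set that contains a heavy coordinate of every representation, and then verifies the layered choice condition. We take the point of smallest norm in the closure of the set of weight vectors. It has a large inner product with \emph{every} weight vector of the same function, and this is exactly what bipartite Label Cover requires.

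Several ingredients come from earlier work. Averaging representations, passing them to minors, and using the sum of squared weights for concentration all occur in \cite{Mic25}, which builds on the linear case treated in \cite{BK24}. That sharp thresholds lead to algorithms is an idea of \cite{BGS23}, where it is traced to Barto. Banakh and Michno \cite{BM26} develop it further, including for search. The linear programming test and the perturbation away from the threshold follow the algorithm of Brakensiek and Guruswami for Majority \cite[Section 3.2]{BG21}. The reduction in Section~\ref{sec:choice} is standard \cite{BBKO21}, as is drawing labels at random \cite{Has01}. What we add is the minimum-norm decoding and the direct passage from small weights to rounding.

We also give a shorter proof of the second result of \cite{Mic25}.

\begin{theorem}[Theorem 1.21 in \cite{Mic25}]\label{thm:second}
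Suppose that $\Pol(\A,\B)\subseteq\PTF_k$ for some $k$, and that for some $\delta>0$ every $f\in\Pol(\A,\B)$ has $\max_i\Inf_i^{(1/2)}[f]\ge\delta$. Assuming the Rich 2-to-1 Conjecture, the decision version of $\PCSP(\A,\B)$ is $\NP$-hard.
\end{theorem}

Here we keep the original strategy, including its use of a noise sensitivity bound from \cite{HKM14}, but replace the two-stage analysis of a random minor by one restriction to three variables. Theorem~\ref{thm:second} has since been extended to other distributions and to unate functions \cite{BM26}. We do not reprove those extensions.

\subsection{Organization of the paper}

Section~\ref{sec:choice} gives the reduction from Label Cover, and Section~\ref{sec:dichotomy} proves Theorem~\ref{thm:main}. Section~\ref{sec:influence}, which the dichotomy does not use, proves Theorem~\ref{thm:second}. Section~\ref{sec:conclusions} discusses the limits of the method.

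\section{Hardness from random choice}\label{sec:choice}

A \emph{random choice function} for a minion assigns to each of its members $f$ a probability distribution $D_f$ on the coordinates of $f$. Its \emph{agreement} along a minor map $\pi$ is
\[
\agr(f,\pi)=\sum_i D_f(i)\,D_{f^\pi}(\pi(i)).
\]

\begin{proposition}\label{prop:choice}
Fix a random choice function for $\Pol(\A,\B)$ and a constant $\alpha\in(0,1]$.
\begin{enumerate}
\item[(1)] If $\agr(f,\pi)\ge\alpha$ for all $f$ and $\pi$, then $\PCSP(\A,\B)$ is $\NP$-hard.
\item[(2)] If $\EX_\pi\agr(f,\pi)\ge\alpha$ for all $f$ of even arity, with $\pi$ a uniformly random $2$-to-$1$ map, then $\PCSP(\A,\B)$ is $\NP$-hard, assuming the Rich 2-to-1 Conjecture.
\end{enumerate}
\end{proposition}

\begin{proof}
We reduce from Gap Label Cover with $s=\alpha/2$, using rich 2-to-1 instances in case (2). Take a copy of $\A^n$ for each $u\in U$ and a copy of $\A^m$ for each $v\in V$. Write $(w,x)$ for the element $x$ in the copy of vertex $w$. For every edge $e=(u,v)$ and every $x\in\{0,1\}^m$, identify $(v,x)$ with $(u,x\circ\pi_e)$. Since $n,m$ are bounded, the resulting structure $\X$ is built in polynomial time.

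\medskip\noindent\textbf{Completeness.}
If $\sigma$ satisfies all edges, then $(w,x)\mapsto x_{\sigma(w)}$ respects the identifications and is a homomorphism $\X\to\A$.

\medskip\noindent\textbf{Soundness.}
A homomorphism $\X\to\B$ restricts on the copies to polymorphisms $f_w$, and $f_v=f_u^{\pi_e}$ for every edge $e=(u,v)$. Draw each label $\sigma(w)$ independently from $D_{f_w}$. Then $e$ is satisfied with probability $\agr(f_u,\pi_e)$. In both cases this averages to at least $\alpha$ over the edges at any $u\in U$. Hence the value is at least $\alpha>s$.
\end{proof}

\section{The dichotomy for Positive Polynomial Thresholds}\label{sec:dichotomy}

Throughout this section $k$ is fixed and $\|\cdot\|$ is the Euclidean norm. Every monomial of a representation has between $1$ and $k$ variables, so
\begin{equation}\label{eq:sum}
1\le\sum_i\omega_i[Q]\le k .
\end{equation}

\subsection{Tractability from short weight vectors}

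A function with a short weight vector has a sharp threshold.

\begin{lemma}\label{lem:sharp}
Suppose that $(Q,t)$ represents a non-constant function $f$. There is $\theta\in[0,1]$ such that, for all $p\in[0,1]\setminus\{\theta\}$,
\[
\Pr\nolimits_p\big[f(x)\ne\one[p>\theta]\big]\le\frac{\|\omega[Q]\|^2}{|p-\theta|^{2k}}.
\]
\end{lemma}

\begin{proof}
The mean of $Q$ under $\mu_p$ is $\varphi(p)=\sum_S\widehat Q(S)p^{|S|}$, with $\varphi(0)=0$ and $\varphi(1)=1$. Since $f$ is not constant, $0<t\le1$, so $\varphi(\theta)=t$ for some $\theta\in[0,1]$. For $1\ge a\ge b\ge0$ and $1\le d\le k$ we have $a^d-b^d\ge(a-b)^d\ge(a-b)^k$. Therefore $\varphi(p)-t$ has the sign of $p-\theta$ and absolute value at least $|p-\theta|^k$. So the event in the statement forces $|Q(x)-\varphi(p)|\ge|p-\theta|^k$.

Monomials on disjoint sets are independent, and any two monomials have covariance at most $1$. Hence
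\[
\Var Q\le\sum_{S\cap T\ne\emptyset}\widehat Q(S)\widehat Q(T)\le\sum_i\sum_{S,T\ni i}\widehat Q(S)\widehat Q(T)=\|\omega[Q]\|^2,
\]
and Chebyshev's inequality completes the proof.
\end{proof}

In the limit, sharp thresholds give a rounding rule.

\begin{lemma}\label{lem:round}
Suppose that $\Pol(\A,\B)$ is $k$-regular. There is a non-decreasing $\{0,1\}$-valued function $\rho$, defined on all of $[0,1]$ except for at most one point $\theta\in(0,1)$, such that for every relation symbol $R$ and all $p_1,\dots,p_m$ in the domain of $\rho$,
\[
(p_1,\dots,p_m)\in\conv R^\A\implies(\rho(p_1),\dots,\rho(p_m))\in R^\B.
\]
\end{lemma}

\begin{proof}
If some polymorphism is constant, let $\rho$ be that constant. Otherwise, regularity and \eqref{eq:sum} give non-constant polymorphisms $f_1,f_2,\dots$ with representations satisfying $\|\omega[Q_r]\|^2\le k\max_i\omega_i[Q_r]\to0$. Passing to a subsequence, assume that their thresholds from Lemma~\ref{lem:sharp} converge to some $\theta\in[0,1]$. Put $\rho(0)=0$, $\rho(1)=1$, and $\rho(p)=\one[p>\theta]$ for $p\in(0,1)\setminus\{\theta\}$. For each $p$ in the domain of $\rho$,
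\[
\Pr\nolimits_p[f_r(x)\ne\rho(p)]\longrightarrow0\qquad\text{as }r\to\infty.
\]
For $0<p<1$ this follows from Lemma~\ref{lem:sharp}. For $p\in\{0,1\}$ it holds because a non-constant monotone function satisfies $f_r(p,\dots,p)=p$.

Now take a distribution on $R^\A$ with mean $(p_1,\dots,p_m)$, and form a matrix by drawing from it one independent column for each coordinate of $f_r$. Row $j$ has distribution $\mu_{p_j}$. For large $r$, a union bound over the $m$ rows shows that with positive probability $f_r$ maps the rows to $(\rho(p_1),\dots,\rho(p_m))$. This tuple lies in $R^\B$ because $f_r$ is a polymorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let the input $\X$ have universe $[N]$. Let $P$ be the polytope of all $y\in[0,1]^N$ such that $(y_{v_1},\dots,y_{v_m})\in\conv R^\A$ for every symbol $R$ and every $(v_1,\dots,v_m)\in R^\X$. The algorithm accepts if and only if, for every $v\in[N]$, there is a point $y^{(v)}\in P$ whose $v$-th coordinate is $0$ or $1$. This takes $2N$ linear programs of polynomial size. A homomorphism $\X\to\A$ is an integral point of $P$, so $\mathsf{YES}$-instances are accepted.

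Conversely, suppose that the algorithm accepts. Consider the points
\[
z(s)=\frac{\sum_{v}s^{v-1}y^{(v)}}{\sum_{v}s^{v-1}}\in P,\qquad s=1,\dots,N^2.
\]
If $\rho$ is undefined at $\theta\in(0,1)$, then $z_u(s)=\theta$ means that $s$ is a root of $\sum_v(y^{(v)}_u-\theta)s^{v-1}$. This polynomial has degree less than $N$, and it is non-zero because $y^{(u)}_u\ne\theta$. So each $u$ excludes fewer than $N$ values of $s$. In all cases, some $z(s)$ has every coordinate in the domain of $\rho$. By Lemma~\ref{lem:round}, $u\mapsto\rho(z_u(s))$ is a homomorphism $\X\to\B$.

To find a homomorphism, test the maps $u\mapsto\one[z_u(s)\ge b]$ for all $s\in[N^2]$ and $b\in\{z_1(s),\dots,z_N(s),2\}$. The one above is among them, since $\rho$ is non-decreasing.
\end{proof}

\subsection{Hardness from the shortest weight vector}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The problem is in $\NP$, with a homomorphism to $\A$ as a certificate. Since regularity fails, there is $\varepsilon\in(0,1]$ such that $\|\omega[Q]\|\ge\varepsilon$ for every representation of every polymorphism.

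The representations $(Q,t)$ of a polymorphism $f$ are defined by linear equations and inequalities, some of them strict, so they form a convex set. The map $Q\mapsto\omega[Q]$ is linear. Hence the closure $K_f$ of the set of weight vectors of $f$ is non-empty, compact and convex. Let $w_f$ be its point of smallest norm. For $w\in K_f$, the derivative of $\|w_f+s(w-w_f)\|^2$ at $s=0$ is non-negative, which gives
\begin{equation}\label{eq:nearest}
\langle w,w_f\rangle\ge\|w_f\|^2\ge\varepsilon^2\qquad\text{for all }w\in K_f.
\end{equation}

Let $g=f^\pi$, and let $(Q,t)$ be any representation of $f$. Then $(Q^\pi,t)$ is a representation of $g$, where $Q^\pi=\sum_S\widehat Q(S)x^{\pi(S)}$. Using the non-negativity of $\widehat Q$ and $w_g$, and then \eqref{eq:nearest} for $g$, we obtain
\begin{align*}
\sum_i\omega_i[Q]\,w_g(\pi(i))
&=\sum_S\widehat Q(S)\sum_{i\in S}w_g(\pi(i))\\
&\ge\sum_S\widehat Q(S)\sum_{j\in\pi(S)}w_g(j)
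=\langle\omega[Q^\pi],w_g\rangle\ge\varepsilon^2.
\end{align*}
Letting $\omega[Q]$ tend to $w_f$ yields
\begin{equation}\label{eq:agree}
\sum_i w_f(i)\,w_{f^\pi}(\pi(i))\ge\varepsilon^2.
\end{equation}
By \eqref{eq:sum}, the entries of each $w_f$ sum to a number in $[1,k]$. Divide $w_f$ by this number to obtain a distribution $D_f$. Then $\agr(f,\pi)\ge\varepsilon^2/k^2$ for all $f$ and $\pi$, and Proposition~\ref{prop:choice}(1) applies.
\end{proof}

This completes the proof of the dichotomy.

\begin{remark}
Inequality \eqref{eq:agree} also gives the layered choice condition, so the combinatorial alternative to the PCP theorem in \cite{BK22} remains available. Let $C(f)=\{i:w_f(i)\ge\varepsilon^2/(2k)\}$, a set of size at most $2k^2/\varepsilon^2$. By \eqref{eq:sum} and \eqref{eq:agree}, the entries of $w_f$ on $\pi^{-1}(C(f^\pi))$ sum to at least $\varepsilon^2/2$. Among more than $2k/\varepsilon^2$ minors of $f$, two of these preimages must therefore meet.
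\end{remark}

\section{Influence under random 2-to-1 minors}\label{sec:influence}

\subsection{Preservation of influence}

\begin{proposition}\label{prop:inf}
There is an absolute constant $c\in(0,1]$ with the following property. Suppose that $n\ge2$, $0<\lambda\le p\le1-\lambda$, $f:\{0,1\}^{2n}\to\{0,1\}$ and $i\in[2n]$. For a uniformly random $2$-to-$1$ map $\pi:[2n]\to[n]$,
\[
\EX_\pi\Inf^{(p)}_{\pi(i)}[f^\pi]\ge c\lambda\left(\Inf_i^{(p)}[f]-\frac{2\,\I^{(p)}[f]}{\lambda^2n}\right).
\]
\end{proposition}

The proof begins by rederiving the comparison in \cite[Lemma 4.6]{Mic25} between $\mu_p$ and the pull-back distribution of \cite{BKM21}. The shortcut is in the second paragraph.

\begin{proof}
Put $q=1-p$ and $J_r=\Inf_r^{(p)}[f]/(pq)$ for $r\in[2n]$. Let $j$ be the coordinate that $\pi$ pairs with $i$. Draw $x\sim\mu_p$ on $\{0,1\}^n$, let $z$ be the part of $x\circ\pi$ outside $\{i,j\}$, and let $f_z$ be the function of coordinates $i,j$ obtained by fixing the others to $z$. The left-hand side equals $pq\Pr[f_z(0,0)\ne f_z(1,1)]$. Given $j$, the other coordinates are matched uniformly. The number of perfect matchings on $2a$ points is $m_a=(2a)!/(2^aa!)$. By Stirling's formula, it is within absolute constant factors of $(2a/e)^a$ for all $a\ge0$, where $0^0=1$. So a string $z$ with $2a$ ones and $2b$ zeros occurs with probability
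\[
\frac{m_am_b}{m_{a+b}}\,p^aq^b\ge c\,\frac{a^ab^b}{(a+b)^{a+b}}\,p^aq^b\ge c\,p^{2a}q^{2b}=c\,\mu_p(z),
\]
because $p^a(1-p)^b$ is maximized at $p=a/(a+b)$. At the cost of the factor $c$, we may thus draw $z$ from $\mu_p$ instead, provided that we count only strings with an even number of ones.

Choose $\ell\notin\{i,j\}$ uniformly, and reveal all of $z\sim\mu_p$ except $z_\ell$. This restricts $f$ to a function $h$ of the coordinates $i,j,\ell$. For fixed $j,\ell$, it depends on $i$ with probability at least $J_i$. It depends on $j$ with probability at most $J_j/\lambda^2$, since each setting of the other two coordinates has probability at least $\lambda^2$. Likewise, it depends on $\ell$ with probability at most $J_\ell/\lambda^2$. Each of $j,\ell$ is uniform among $2n-1\ge n$ coordinates, so $h$ depends on $i$ and on nothing else with probability at least $J_i-2\sum_rJ_r/(\lambda^2n)$. In that event $f_z(0,0)\ne f_z(1,1)$ for both values of $z_\ell$, and $z_\ell$ makes the number of ones even with probability at least $\lambda$. Multiplying these bounds gives the claim.
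\end{proof}

In particular, put $\gamma=\lambda^2\delta/4$ and $\tau=c\lambda\delta/4$. A $[0,1]$-valued random variable with mean at least $2\tau$ is at least $\tau$ with probability at least $\tau$. So for $n\ge2$ we recover \cite[Proposition 1.22]{Mic25}:
\begin{equation}\label{eq:preserve}
\Inf_i^{(p)}[f]\ge\delta\ \text{ and }\ \I^{(p)}[f]\le\gamma n\quad\implies\quad\Pr_\pi\big[\Inf^{(p)}_{\pi(i)}[f^\pi]\ge\tau\big]\ge\tau.
\end{equation}

\subsection{Conditional hardness for bounded degree}

We now take $p=\lambda=1/2$ and drop the superscripts. Let $x$ be uniform, and obtain $y$ by flipping each bit of $x$ independently with probability $\eta\in(0,1/2]$. The Fourier coefficients of a $\{0,1\}$-valued function $f$ satisfy the standard relations \cite{OD14}
\[
\sum_S\hat f(S)^2\le1,\quad\ \Inf_i[f]=\sum_{S\ni i}\hat f(S)^2,\quad\ \Pr[f(x)\ne f(y)]=2\sum_S\big(1-(1-2\eta)^{|S|}\big)\hat f(S)^2.
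\]

\begin{theorem}[Harsha, Klivans and Meka \cite{HKM14}]\label{thm:hkm}
If $f\in\PTF_k$, then $\Pr[f(x)\ne f(y)]\le C_k\,\eta^{1/(4k+6)}$, where $C_k$ depends only on $k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Let $\gamma,\tau$ be as in \eqref{eq:preserve}. For $d\ge2$ and $\eta=1/d$, the last Fourier relation gives $\sum_{|S|>d}\hat f(S)^2\le\Pr[f(x)\ne f(y)]$. By Theorem~\ref{thm:hkm}, we can fix $d$ so that this sum is at most $\min(\tau/2,\gamma/4)$ for all $f\in\PTF_k$.

Let $C(f)=\{i:\Inf_i[f]\ge\tau\}$, which is non-empty for every polymorphism because $\tau\le\delta$. The quantities $\sum_{S\ni i,\,|S|\le d}\hat f(S)^2$ sum over $i$ to at most $d$, and they are at least $\tau/2$ for $i\in C(f)$. Hence $|C(f)|\le M:=2d/\tau$. Moreover, if $f$ has arity $2n$ with $n\ge n_0:=\max(2,2d/\gamma)$, then $\I[f]=\sum_S|S|\hat f(S)^2\le d+2n\gamma/4\le\gamma n$.

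Let $D_f$ be uniform on all coordinates if $f$ has arity less than $n_0$, and uniform on $C(f)$ otherwise. Consider a polymorphism $f$ of arity $2n$. If $n<n_0$, then $D_{f^\pi}$ is uniform on $[n]$, so $\agr(f,\pi)\ge1/n_0$. If $n\ge n_0$, then \eqref{eq:preserve}, applied to a coordinate of influence at least $\delta$, gives $\EX_\pi\agr(f,\pi)\ge\tau/M^2$. Proposition~\ref{prop:choice}(2) finishes the proof.
\end{proof}

\section{Conclusions and further directions}\label{sec:conclusions}

The dichotomy rests on two roles of the weight vector. Its squared norm bounds the variance of a representation, and the same quantity, minimized over representations, bounds agreement under minors from below. Both arguments use the non-negativity of the coefficients. They therefore do not answer Michno's question \cite{Mic25} about an unconditional dichotomy for \emph{monotone} $\PTF$s of bounded degree with coefficients of either sign. Our hardness argument would apply to any minion whose functions carry non-empty closed convex sets $K_f$ of non-negative vectors with three properties: their entries have uniformly bounded sums, their norms are uniformly bounded away from zero, and summing a vector of $K_f$ over the fibres of $\pi$ gives a vector that dominates some member of $K_{f^\pi}$. It would be interesting to find such sets beyond $\PTF_k^+$.

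\end{document}
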